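\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Gp}{\mathbb G_p}
\newcommand{\one}{\mathbf 1}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Persistent Flows and Smallest Linear Relaxations of Cut-Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider discrete-time averaging among $N$ agents whose self-weights are bounded away from zero. If each of the $2^N-2$ groups of agents satisfies a cut-balance inequality with ratio $K$ over all time windows of a fixed length, then a directed spanning tree in the persistent graph is known to give consensus. We ask how few homogeneous linear inequalities on the window sums, each implied by cut-balance, give the same conclusion. For every $K>1$ and every window length, and for $N\geq18$, the answer is exactly
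\[
2^N-2-\sum_{k=m+1}^{2m+1}\binom Nk,\qquad m=\lfloor N/3\rfloor,
\]
which grows roughly as $1.89^N$. For $K=1$, in contrast, $N-1$ inequalities are enough. The upper bound comes from a consensus theorem that covers both the windowed cut-balance and the windowed arc-balance criteria. It shows in particular that it is enough to balance, in both directions, the cuts with at most $\lfloor N/3\rfloor$ agents on one side. For $K>1$ this threshold is sharp, and for each smaller threshold we find the exact number of independent opinions that can survive on a connected persistent graph.
\end{abstract}

\section{Introduction}

Repeated weighted averaging is a basic model of opinion formation and a building block of distributed algorithms. When the weights vary with time, agreement from every initial time and state requires a directed spanning tree among the arcs of infinite total weight, which form the persistent graph \cite{ShJo}. Three-agent examples show that such a tree is not enough \cite{Mo,BlHeOlTs}. It is therefore usually combined with a balance condition on the weights.

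The cut-balance condition of Hendrickx and Tsitsiklis \cite{HeTs} asks that no group of agents exert more than $K$ times the influence it receives. It has been carried over to random chains \cite{ToNe}, to pairs of groups of equal size \cite{BoMa}, to slowly diverging ratios \cite{MaGi}, to reciprocity on average over time \cite{MaHe}, and to averaging inequalities \cite{PrCaCa}. Each of these conditions constrains every cut of the network. Graph conditions of rooted and of reciprocal type, for weights bounded away from zero, are studied in \cite{Ch}. Reciprocity between groups also appears in \cite{Su}, in a different model of rational learning on a fixed graph.

The arc-balance condition of Shi and Johansson \cite{ShJo} asks instead that all persistent arcs have comparable weights. The closest work to ours is that of Xia, Shi, Meng, Cao and Johansson \cite{Xia}. They impose either condition only on sums over windows of length $L$, and assume no lower bound on the weights between distinct agents. By two separate arguments they obtain the same criterion in both cases, namely a spanning tree in the persistent graph. Neither condition implies the other. However, arc-balance yields cut inequalities for the groups that miss a root, up to a summable error, and these are only half of all groups. This suggests that many of the cut inequalities can be dropped.

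We determine how many. All our results assume that the self-weights are bounded away from zero. We first give a combinatorial property of a family of groups under which balance on that family alone yields the spanning tree criterion. Both criteria of \cite{Xia} follow, and an exponentially small fraction of the cuts turns out to be enough. Our main result is a matching lower bound for $K>1$, exact for $N\geq18$. It applies to every list of homogeneous linear consequences of cut-balance, and not only to lists of cut inequalities. Its proof reduces the question to a problem of Erd\H{o}s on set families, solved by Kleitman \cite{Kl} and by Frankl and Kupavskii \cite{FrKu}. Finally, we measure how much disagreement becomes possible with fewer inequalities. We know of no earlier lower bound on the number of balance inequalities, and of no earlier appearance of the threshold $N/3$ for the size of balanced groups.

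Section \ref{se:problem} sets up the problem and states three theorems, which are proved in Sections \ref{se:1}, \ref{se:2} and \ref{se:3}. Section \ref{se:dis} examines their hypotheses through examples, and Section \ref{se:con} concludes.

\section{Problem Formulation and Main Results}\label{se:problem}

\subsection{Problem Formulation}

Let $\V=\{1,\dots,N\}$ with $N\geq3$. The state $x(t)\in\mathbb R^N$ follows
\begin{equation}\label{eq:sys}
x(t+1)=A(t)x(t),\qquad t\geq t_0\geq0,
\end{equation}
where, for $i\ne j$, the entry $a_{ij}(t)$ is the weight of the arc $(j,i)$.

\begin{assumption}\label{as:1}
Each $A(t)$ is nonnegative with unit row sums, and $a_{ii}(t)\geq\eta$ for all $i$ and $t$, where $\eta\in(0,1)$ is a constant.
\end{assumption}

\begin{definition}
The persistent graph $\Gp$ on $\V$ consists of the arcs $(j,i)$, $i\neq j$, with $\sum_t a_{ij}(t)=\infty$. Global consensus means that $x(t)$ converges to a multiple of the all-ones vector $\one$ for every $t_0$ and every $x(t_0)$.
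\end{definition}

We count the independent opinions that survive by the rank of a chain, a notion from \cite{BoMaSiMo}.

\begin{definition}
Let $Z(t_0)$ be the space of initial states $x(t_0)$ for which $x(t)\to0$. The rank of system (\ref{eq:sys}) is $\max_{t_0}\,(N-\dim Z(t_0))$.
\end{definition}

Since $\one\notin Z(t_0)$, global consensus holds if and only if the rank is $1$.

We write $\Psi(t)=\max_ix_i(t)-\min_ix_i(t)$, which is nonincreasing. The maximum norm is $\|\cdot\|$, the entrywise positive part of $v$ is $v_+$, and $\one_S$ is the indicator vector of $S$. The level set $\{i:v_i>\theta\}$ is written $\{v>\theta\}$.

\subsection{Balance Conditions}

A \emph{group} is a nonempty proper subset of $\V$. For a nonnegative matrix $C$, put
\[
\inn_C(S)=\sum_{i\in S,\,j\notin S}c_{ij},\qquad \out_C(S)=\sum_{i\notin S,\,j\in S}c_{ij}.
\]
Fix $K\geq1$ and an integer $L\geq1$. The \emph{window sums} are the matrices $\sum_{t=s}^{s+L-1}A(t)$, $s\geq0$. A group $S$ is \emph{balanced} if every window sum $C$ satisfies
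\begin{equation}\label{eq:cut}
\out_C(S)\leq K\inn_C(S).
\end{equation}
In \cite{Xia}, Balance Condition I (arc-balance) says that the weights of any two persistent arcs are within a factor $K$ in every window sum. Balance Condition II (cut-balance) says that all groups are balanced. We weaken the latter in two ways.

\begin{definition}
Let $q\geq2$. A family $\F$ of groups is $q$-covering if, whenever $S_1,\dots,S_q$ are pairwise disjoint groups outside $\F$, every group containing $S_1\cup\dots\cup S_q$ belongs to $\F$.
\end{definition}

\begin{definition}
A linear relaxation of cut-balance is a finite list of inequalities
\begin{equation}\label{eq:lin}
\sum_{i\neq j}\xi_{ij}c_{ij}\geq0,
\end{equation}
each valid for all nonnegative matrices $C$ that satisfy (\ref{eq:cut}) for every group. System (\ref{eq:sys}) obeys the relaxation if all its window sums satisfy all the listed inequalities.
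\end{definition}

\subsection{Main Results}

The rate of convergence is measured in epochs. Let $\tau_0=t_0$. Let $\tau_{n+1}$ be the first time $\tau\in\{\tau_n+L,\tau_n+2L,\dots\}$ such that $C=\sum_{t=\tau_n}^{\tau-1}A(t)$ has $\inn_C(S)+\out_C(S)\geq1$ for every group $S$. These times are finite when $\Gp$ is weakly connected. Put
\[
\gamma=\eta^L,\qquad Q=3(K+1)LN/\gamma .
\]

\begin{theorem}\label{th:1}
Let Assumption \ref{as:1} hold, and let all groups of a $2$-covering family be balanced.\\
(i) Every solution of (\ref{eq:sys}) converges. Global consensus holds if and only if $\Gp$ has a directed spanning tree.\\
(ii) If $\Gp$ has a directed spanning tree and $0<\epsilon<1$, then $\Psi(t)\leq\epsilon\Psi(t_0)$ for all $t\geq\tau_n$, where $n=\lceil200N^2Q^{2N}\rceil\,\lceil\log_2\epsilon^{-1}\rceil$.
\end{theorem}

\begin{theorem}\label{th:2}
Fix $K>1$, $L\geq1$, $\eta\in(0,1)$ and $N\geq4$. Let $m=\lfloor N/3\rfloor$ and
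\[
\kappa(N)=2^N-2-\sum_{k=m+1}^{2m+1}\binom Nk .
\]
(i) Under Assumption \ref{as:1}, suppose that the $\kappa(N)$ groups with $|S|\leq m$ or $|S|\geq2m+2$ are balanced. Then global consensus holds if and only if $\Gp$ has a directed spanning tree.\\
(ii) Suppose that $N\geq18$ or $N\equiv1\pmod3$. Every linear relaxation with fewer than $\kappa(N)$ inequalities is obeyed by a system that satisfies Assumption \ref{as:1}, has a strongly connected persistent graph, and does not reach global consensus.
\end{theorem}

By Stirling's formula, $\kappa(N)=\Theta\big(N^{-1/2}(27/4)^{N/3}\big)$, and $(27/4)^{1/3}\approx1.89$.

\begin{theorem}\label{th:3}
Let $q\geq2$, and consider systems satisfying Assumption \ref{as:1}.\\
(i) If all groups of a $q$-covering family are balanced and $\Gp$ is weakly connected, then the rank is less than $q$.\\
(ii) Let $K>1$, $q\leq N-1$ and $m=\lfloor N/(q+1)\rfloor$. Some linear relaxation with at most $4\binom Nm$ inequalities forces the rank below $q$ whenever $\Gp$ is weakly connected. Every linear relaxation with fewer than $\binom{N-1}{m-1}$ inequalities is obeyed by a system of rank at least $q$ with $\Gp$ strongly connected.
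\end{theorem}

The two bounds in (ii) differ by a factor less than $8(q+1)$. For conditions defined by a bound on group size there is no gap.

\begin{corollary}\label{co:1}
Let $K>1$ and $1\leq r\leq N/2$. Consider the systems that satisfy Assumption \ref{as:1}, have $\Gp$ weakly connected, and in which every group of at most $r$ agents is balanced together with its complement. Their largest rank is
\[
\max\big\{1,\ \lfloor N/(r+1)\rfloor-1\big\},
\]
and it is attained with $\Gp$ strongly connected. In particular, all of them reach global consensus if and only if $r\geq\lfloor N/3\rfloor$.
\end{corollary}

\begin{remark}\label{re:1}
Theorem \ref{th:1} contains both consensus criteria of \cite{Xia}. For Balance Condition II, take the family of all groups. For Balance Condition I, let $i_0$ be a root of $\Gp$, and move the weights of the non-persistent arcs to the diagonal. This summable change does not affect global consensus, because solutions of the two systems that start from the same state at a late time stay uniformly close. Each group missing $i_0$ is entered by a persistent arc, so it is now balanced with ratio $N^2K$. These groups form a $2$-covering family, since any two other groups share $i_0$. The necessity of a spanning tree uses no balance condition.
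\end{remark}

\section{Proof of Theorem \ref{th:1}}\label{se:1}

The proof first shows that the agents near the top and near the bottom move a finite distance in total. We then clip these agents and fold the remaining interval at its midpoint. After folding, every nonempty level set contains both extremes, and the covering property applies.

\subsection{Key Lemmas}

As in \cite{Xia}, we sample the system once per window. Let $y(k)=x(t_0+kL)$, so that $y(k+1)=B(k)y(k)$, where $B(k)$ is the product of the $L$ matrices in the $k$-th window. Let $C(k)$ be their sum, and define the seminorm
\[
W_k(v)=\sum_{i,j}c_{ij}(k)|v_i-v_j|=\int_{\mathbb R}W_k(\one_{\{v>\theta\}})\,d\theta .
\]
Note that $W_k(\one_S)=\inn_{C(k)}(S)+\out_{C(k)}(S)\leq LN$. We omit $k$ when it is fixed, and write $\Delta v(k)=v(k+1)-v(k)$. The first lemma is proved in Appendix A.

\begin{lemma}\label{le:win}
(i) $b_{ii}\geq\gamma$, and $b_{ij}\geq\gamma c_{ij}$ for $i\neq j$.\\
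(ii) $\|Bv-v\|\leq W(v)$ for all $v$. The same holds with $B$ replaced by the product over an initial part of the window.\\
(iii) If $\Gp$ is weakly connected, $v(k)$ converges and $\sum_kW_k(v(k))<\infty$, then the limit is a multiple of $\one$.
\end{lemma}

Our Lyapunov function adapts the geometrically weighted sums of sorted states in \cite{HeTs}. Let $\D$ be a family of subsets of $\V$ that contains $\emptyset$ and is closed under taking subsets. Set $g(S)=Q^{N-|S|}$ for $S\in\D$ and $g(S)=0$ otherwise. With $f=Q^N-g$, define
\[
\Phi_\D(v)=\int_0^\infty f(\{v>\theta\})\,d\theta,\qquad v\geq0 .
\]
Then $f(\emptyset)=0$ and $0\leq\Phi_\D(v)\leq Q^N\|v\|$.

If neither of $S,T$ contains the other, then $g(S\cap T)\geq Q\max\{g(S),g(T)\}\geq g(S)+g(T)$. Hence $f$ is submodular. The function $\Phi_\D$ is the Lov\'asz extension of $f$, and the Lov\'asz extension of a submodular function is convex \cite{Lo}. Being positively homogeneous, $\Phi_\D$ is therefore subadditive.

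\begin{lemma}\label{le:dis}
Let $v\geq0$ and $S_\theta=\{v>\theta\}$ for $\theta\geq0$. Suppose that every $S_\theta$ which is a group and lies in $\D$ is balanced. Then
\[
\Phi_\D(Bv)\leq\Phi_\D(v)-\int_{\{\theta\geq0:\,S_\theta\in\D\}}W(\one_{S_\theta})\,d\theta .
\]
\end{lemma}
\pf The identity $v=\int_0^\infty\one_{S_\theta}d\theta$ writes $v$ as a finite nonnegative combination of indicators. By subadditivity, it is enough to prove two bounds for each level set $S$: that $\Phi_\D(B\one_S)\leq f(S)$ if $S\notin\D$, and that $\Phi_\D(B\one_S)\leq f(S)-W(\one_S)$ if $S\in\D$. The first holds because $f(S)=Q^N$. The second is trivial for $S=\emptyset$ and $S=\V$.

So let $S\in\D$ be a balanced group. Put
\[
w=W(\one_S),\quad z=B\one_S,\quad \alpha=1-\min_{i\in S}z_i,\quad \beta=\max_{i\notin S}z_i .
\]
Lemma \ref{le:win} gives $\beta\leq w$, $1-\beta\geq\gamma$ and $N\alpha\geq\inn_B(S)\geq\gamma\inn_C(S)$. Since $w\leq(K+1)\inn_C(S)$ and $w\leq LN$, we get $\min\{\alpha,1-\beta\}\geq3w/Q$. The set $\{z>\theta\}$ is contained in $S$ for $\theta\geq\beta$, and properly so for $\theta\geq\max\{\beta,1-\alpha\}$. Thus
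\[
\int_0^1g(\{z>\theta\})\,d\theta\geq g(S)\big[1-\beta+(Q-1)\min\{\alpha,1-\beta\}\big]\geq g(S)(1+w)\geq g(S)+w,
\]
where we used $Q\geq3$ and $g(S)\geq1$. The left side equals $Q^N-\Phi_\D(z)$. \done

Now let $\F$ be any family of balanced groups. Call $S\subseteq\V$ \emph{small} if all its nonempty subsets belong to $\F$, and \emph{large} otherwise. Thus $\emptyset$ is small, $\V$ is large, and subsets of small sets are small. Every large group contains a group outside $\F$. Consequently, if $\F$ is $q$-covering, then
\begin{equation}\label{eq:cov}
\text{every group that contains $q$ pairwise disjoint large sets is balanced.}
\end{equation}
For $v\in\mathbb R^N$, let $\mu(v)$ be the least $\theta$ for which $\{v>\theta\}$ is small. This number is an entry of $v$, and the set $\{v\geq\mu(v)\}$ is large. For a sequence of vectors, define
\[
\err(v)=\sum_{k\geq0}\|v(k+1)-B(k)v(k)\| .
\]
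This quantity is subadditive and vanishes on solutions. By Lemma \ref{le:win} (ii),
\begin{equation}\label{eq:err}
\err(v)\leq\sum_k\big(\|\Delta v(k)\|+W_k(v(k))\big).
\end{equation}

\begin{lemma}\label{le:top}
For a solution $y$, put $\mu(k)=\mu(y(k))$, $p(k)=(y(k)-\mu(k)\one)_+$ and $\Gamma=Q^N\Psi(t_0)$. Then
\[
\sum_kW_k(p(k))\leq\Gamma,\qquad \sum_k|\Delta\mu(k)|\leq3\Gamma,\qquad \sum_k\|\Delta p(k)\|\leq5N\Gamma .
\]
\end{lemma}
\pf After a translation, all $y_i(k)$, $\mu(k)$ and $p_i(k)$ lie in $[0,\Psi(t_0)]$. Let $\D$ be the family of small sets, and put $w_k=W_k(p(k))$. Lemma \ref{le:dis} gives $\Phi_\D(y(k+1))\leq\Phi_\D(y(k))-w_k$. This proves the first bound.

From $y(k)\leq\mu(k)\one+p(k)$ and Lemma \ref{le:win} (ii) we obtain
\[
y(k+1)\leq(\mu(k)+w_k)\one+p(k).
\]
So $\{y(k+1)>\mu(k)+w_k\}$ lies in the small set $\{p(k)>0\}$, and hence $\Delta\mu(k)\leq w_k$. The same display then gives $\Delta p_i(k)\leq w_k-\Delta\mu(k)$. These last numbers are nonnegative, and their sum is at most $\Gamma+\Psi(t_0)\leq2\Gamma$.

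The total variation of a sequence in $[0,\Psi(t_0)]$ is at most $\Psi(t_0)$ plus twice the sum of its increases. It is therefore at most $3\Gamma$ for $\mu$, and at most $5\Gamma$ for each $p_i$. \done

The next lemma concerns perturbed averaging inequalities, in the sense of \cite{PrCaCa}. It requires balance only on the level sets of a sum, and yet it controls each summand.

\begin{lemma}\label{le:fold}
For each $k$, let $u^1(k),\dots,u^q(k)$ be nonnegative vectors with pairwise disjoint supports and with sum $d(k)$. Suppose that
\[
u^l(k+1)\leq B(k)u^l(k)+e_k\one,\qquad e_k\geq0,
\]
and that every group of the form $\{d(k)>\theta\}$, $\theta\geq0$, is balanced. Then
\[
\sum_k\sum_lW_k(u^l(k))\leq Q^N\Big(\|d(0)\|+q\sum_ke_k\Big).
\]
\end{lemma}
\pf Let $\Phi=\Phi_\D$, where $\D$ consists of all subsets of $\V$. Adding an element to a set now raises $f$ by at least $Q-1$. Hence $\Phi(v')-\Phi(v)\geq(Q-1)\sum_i(v_i'-v_i)$ whenever $0\leq v\leq v'$.

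Fix $k$. Put $\sigma^l=Bu^l+e_k\one-u^l(k+1)\geq0$ and $\sigma=\sum_l\sigma^l$. Subadditivity and Lemma \ref{le:dis} give
\begin{equation}\label{eq:slack}
\Phi(d(k+1))+(Q-1)\sum_i\sigma_i\leq\Phi(Bd+qe_k\one)\leq\Phi(d)-W(d)+qQ^Ne_k .
\end{equation}
Call $(i,j)$ mixed if $u^l_i>0$ and $u^{l'}_j>0$ for some $l\neq l'$. Then
\[
\sum_lW(u^l)=W(d)+2\sum_{(i,j)\text{ mixed}}c_{ij}\min\{d_i,d_j\}.
\]
For a mixed pair, at least one of $u_i^l(k+1)$ and $u_i^{l'}(k+1)$ is zero. Using Lemma \ref{le:win} (i) and $c_{ij}\leq L$, we find
\[
\sigma_i\geq\min\{b_{ii}d_i,\,b_{ij}d_j\}\geq\frac\gamma L\,c_{ij}\min\{d_i,d_j\}.
\]
Since $2LN/\gamma\leq Q-1$, it follows that $\sum_lW(u^l)\leq W(d)+(Q-1)\sum_i\sigma_i$. Insert this in (\ref{eq:slack}) and sum over $k$. \done

\subsection{Proof of Theorem \ref{th:1} (i)}

\noindent{\it (Convergence and sufficiency)} We show in three steps that every solution satisfies
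\begin{equation}\label{eq:total}
\sum_kW_k(y(k))\leq31NQ^{2N}\Psi(t_0).
\end{equation}

\noindent{\it Step 1.} Apply Lemma \ref{le:top} to $y$ and to $-y$. Its bounds then hold for both of the pairs
\[
\mu^+=\mu(y),\quad p^+=(y-\mu^+\one)_+\qquad\text{and}\qquad \mu^-=-\mu(-y),\quad p^-=(\mu^-\one-y)_+ .
\]
The two levels may cross, so we put $\nu=\min\{\mu^-,\mu^+\}$ and
\[
\tilde p=(\nu\one-y)_+=\big(p^--(\mu^--\mu^+)_+\one\big)_+ .
\]
The last expression shows that $\sum_kW_k(\tilde p(k))\leq\Gamma$ and $\sum_k\|\Delta\tilde p(k)\|\leq(5N+6)\Gamma$.

\medskip
\noindent{\it Step 2.} Clip the entries of $y$ to $[\nu,\mu^+]$ and subtract the midpoint of this interval. The result is
\[
z=y-p^++\tilde p-\tfrac12(\mu^++\nu)\one .
\]
The midpoint has total variation at most $6\Gamma$. By (\ref{eq:err}) and $N\geq3$,
\[
\err(z)\leq(5N+1)\Gamma+(5N+7)\Gamma+6\Gamma\leq15N\Gamma .
\]

\noindent{\it Step 3.} Take $u^1=z_+$, $u^2=(-z)_+$ and $e_k=\|z(k+1)-B(k)z(k)\|$. These satisfy the inequalities of Lemma \ref{le:fold}, and $d_i=|z_i|$. If $\mu^-(k)\geq\mu^+(k)$, then $d(k)=0$. Otherwise $\{y\geq\mu^+\}$ and $\{y\leq\mu^-\}$ are disjoint large sets, and $d$ takes its maximum value at every point of both. Every nonempty level set of $d$ contains them, so (\ref{eq:cov}) supplies the balance hypothesis. Lemma \ref{le:fold} yields
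\[
\sum_kW_k(z(k))\leq Q^N\big(\Psi(t_0)+30N\Gamma\big).
\]
As $W(y)\leq W(z)+W(p^+)+W(\tilde p)$, this proves (\ref{eq:total}).

By (\ref{eq:total}) and Lemma \ref{le:win} (ii), $y(k)$ converges, and $x(t)$ has the same limit. If $\Gp$ has a directed spanning tree, the limit is a multiple of $\one$ by Lemma \ref{le:win} (iii).

\medskip
\noindent{\it (Necessity)} This part is known \cite{ShJo}. Without a directed spanning tree there are two disjoint groups that no persistent arc enters. Choose $t_0$ so late that the total weight entering each of them afterwards is below $1/3$. Give one group the value $0$ and all other agents the value $1$. The first group stays below $1/3$ and the second stays above $2/3$. \done

\subsection{Proof of Theorem \ref{th:1} (ii)}

Let $\omega_n$ be the sum of $W_k(y(k))$ over the windows in $[\tau_n,\tau_{n+1})$. At time $\tau_n$, the states in some group exceed all other states by at least $\Psi(\tau_n)/N$. During the epoch each $y_i$ moves by at most $\omega_n$, and a total weight of at least $1$ crosses this cut. Hence $\omega_n\geq\Psi(\tau_n)/N-2\omega_n$, that is, $\Psi(\tau_n)\leq3N\omega_n$. Applying (\ref{eq:total}) with initial time $\tau_n$, we get
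\[
h\,\Psi(\tau_{n+h})\leq3N\sum_{n'\geq n}\omega_{n'}\leq93N^2Q^{2N}\Psi(\tau_n)\qquad\text{for all }h\geq1 .
\]
So $\Psi$ is at least halved in every $\lceil200N^2Q^{2N}\rceil$ epochs. \done

\section{Proof of Theorem \ref{th:2}}\label{se:2}

We attach a system without consensus to every partition of the agents into three or more blocks. We then show that a valid linear inequality can exclude only those partitions that are compatible with one particular set.

\subsection{Technical Preliminaries}

Partition $\V$ into nonempty blocks $U_1,\dots,U_q,M$. Let $J$ be the $0$--$1$ matrix with ones at the pairs $i\neq j$ that lie in a common block. Let $E_l$ be the $0$--$1$ matrix with ones at the pairs $(i,j)\in M\times U_l$. For $R\geq1$, define
\[
X_l=RJ+E_l,\qquad Y_l=RJ+E_l+E_l^T,\qquad l=1,\dots,q .
\]
The following construction is a block version of the three-agent examples in \cite{Mo,BlHeOlTs}. The block $M$ visits the other blocks in turn.

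\begin{lemma}\label{le:con}
If all $X_l$ satisfy the inequalities of a linear relaxation, then the relaxation is obeyed by a system that satisfies Assumption \ref{as:1}, has $\Gp$ strongly connected, and has rank at least $q$.
\end{lemma}
\pf Put $\lambda=(1-\eta)/(NR)$. Each $A(t)$ will have off-diagonal part $\lambda X_l$ or $\lambda Y_l$, with the diagonal chosen to make the row sums $1$. Then Assumption \ref{as:1} holds. The $Y_l$ are symmetric, so they also satisfy the inequalities. Hence so does every window sum.

In round $n=1,2,\dots$, take $l\equiv n\pmod q$. Use $\lambda X_l$ for $T_n$ steps, where $(1-\lambda)^{T_n}\leq2^{-n-2}$, and then use $\lambda Y_l$ once. All arcs between $M$ and the other blocks are persistent in both directions, so $\Gp$ is strongly connected.

Let $x(0)$ be constant on each block and zero on $M$, with $\|x(0)\|=1$. The state stays constant on each block, so $J$ has no effect on it. A step with $\lambda X_l$ fixes the values on $U_1,\dots,U_q$ and multiplies the difference between $M$ and $U_l$ by $1-\lambda|U_l|\in(0,1-\lambda]$. The last step of round $n$ therefore moves $U_l$ by at most $2^{-n-1}$. Each $U_l$ moves by at most $1/2$ in total, so $\|x(t)\|\geq1/2$ for all $t$. Thus a $q$-dimensional space of initial states meets $Z(0)$ only at the origin. \done

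The term $RJ$ does not act on these solutions, but it gives most inequalities as much slack as we wish.

\begin{lemma}\label{le:rep}
Let $K>1$. To each inequality (\ref{eq:lin}) of a linear relaxation one can assign a nonempty set $S_\xi\subseteq\V$ with the following property. For any partition such that $S_\xi$ is not a union of some of $U_1,\dots,U_q$, all $X_l$ satisfy the inequality once $R$ is large enough. For the inequality (\ref{eq:cut}) of a group $S$, one may take $S_\xi=S$.
\end{lemma}
\pf Unit weights on a directed cycle satisfy (\ref{eq:cut}) for every group. So if the arc $(j,i)$ is given length $\xi_{ij}$, no cycle has negative length. Shortest path distances from a fixed node then give a vector $\phi$ with
\begin{equation}\label{eq:pot}
\xi_{ij}\geq\phi_i-\phi_j\qquad\text{for all }i\neq j .
\end{equation}
For the inequality of a group $S$, the vector $\phi=\one_S$ satisfies (\ref{eq:pot}). Let $S_\xi$ be the set on which $\phi$ is largest.

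By (\ref{eq:pot}), $\xi_{ij}+\xi_{ji}\geq0$. Suppose that equality holds. The matrix whose only nonzero entries are $c_{ij}=K$ and $c_{ji}=1$ satisfies (\ref{eq:cut}) for every group. Hence $(K-1)\xi_{ij}\geq0$, and likewise $(K-1)\xi_{ji}\geq0$. Since $K>1$, both coefficients vanish, and (\ref{eq:pot}) gives $\phi_i=\phi_j$. Therefore $\xi_{ij}+\xi_{ji}>0$ whenever $i\in S_\xi$ and $j\notin S_\xi$.

It follows that the left side of (\ref{eq:lin}) is nonnegative at $J$, and positive if $S_\xi$ splits a block. In the latter case any large $R$ will do. If $S_\xi$ splits no block, it is a union of blocks, and by hypothesis it contains $M$. Then $\xi_{ij}\geq\phi_i-\phi_j\geq0$ for all $i\in M$, so the left side of (\ref{eq:lin}) is also nonnegative at every $E_l$. \done

The last ingredient is due to Kleitman for $N=3m+1$, and to Frankl and Kupavskii in the other cases.

\begin{lemma}[{\cite{Kl}; \cite[Theorems 1 and 2]{FrKu}}]\label{le:kl}
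Let $m=\lfloor N/3\rfloor\geq1$, and suppose that $N=3m+1$ or $m\geq6$. A family of subsets of $\V$ that does not contain two disjoint sets together with their union has at most $\sum_{k=m+1}^{2m+1}\binom Nk$ members.
\end{lemma}

\subsection{Proof of Theorem \ref{th:2} (i)}

Since $N\geq4$, we have $2m+1<N$, so the stated family has $\kappa(N)$ members. Two disjoint groups outside it have at least $2m+2$ agents together. Hence it is $2$-covering, and Theorem \ref{th:1} applies. \done

\subsection{Proof of Theorem \ref{th:2} (ii)}

Take a relaxation with fewer than $\kappa(N)$ inequalities. More than $\sum_{k=m+1}^{2m+1}\binom Nk$ groups differ from all of its sets $S_\xi$. By Lemma \ref{le:kl}, these groups include two disjoint sets $U_1,U_2$ and their union. The union is a group, so $M=\V\setminus(U_1\cup U_2)$ is nonempty. By Lemma \ref{le:rep}, $X_1$ and $X_2$ satisfy all the inequalities when $R$ is large. Lemma \ref{le:con} then gives a system with the required properties. \done

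\section{Proof of Theorem \ref{th:3}}\label{se:3}

\subsection{Proof of Theorem \ref{th:3} (i)}

We need a weak form of the known decomposition of a chain into jets; see \cite{BoMaSiMo}. Appendix B gives a short proof.

\begin{lemma}\label{le:jet}
If the rank is at least $q$, there are an initial time $t_0$ and nonnegative solutions $x^1,\dots,x^q$ such that $\sum_lx^l(t)\leq\one$ and $\|x^l(t)\|\geq7/8$ for all $l$ and all $t\geq t_0$.
\end{lemma}

Suppose that the rank is at least $q$. Let $y^1,\dots,y^q$ be the samples of these solutions, and define $\mu^l,p^l$ as in Lemma \ref{le:top}. Each $p^l(k)$ converges, and the limit is a multiple of $\one$ by Lemma \ref{le:win} (iii). Since $p^l(k)$ always has a zero entry, the limit is $0$. Hence there is $k_0$ such that
\[
\mu^l(k)=\|y^l(k)\|-\|p^l(k)\|\geq3/4\qquad\text{for all $l$ and all }k\geq k_0 .
\]
Define
\[
z^l=y^l-p^l-(\mu^l-\tfrac14)\one,\qquad u^l=(z^l)_+,\qquad e_k=\max_l\|z^l(k+1)-B(k)z^l(k)\| .
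\]
By Lemma \ref{le:top} and (\ref{eq:err}), $\sum_ke_k<\infty$.

Let $k\geq k_0$. If $u^l_i>0$, then $y^l_i>1/2$, so the $u^l$ have disjoint supports. Their sum is at most $1/4$, with equality on the $q$ disjoint large sets $\{y^l\geq\mu^l\}$. By (\ref{eq:cov}), Lemma \ref{le:fold} applies from $k_0$ on, and $\sum_kW_k(u^1(k))<\infty$.

Moreover, $\Delta u^1(k)\leq(W_k(u^1(k))+e_k)\one$ and $u^1\geq0$, so $u^1(k)$ converges. By Lemma \ref{le:win} (iii), its limit is a multiple of $\one$. But for every $k\geq k_0$, the vector $u^1(k)$ equals $1/4$ on $\{y^1\geq\mu^1\}$ and $0$ on $\{y^2\geq\mu^2\}$. This is a contradiction. \done

\subsection{Proof of Theorem \ref{th:3} (ii)}

The groups with $|S|\leq m$ or $|S|\geq q(m+1)$ form a $q$-covering family. Since $N-q(m+1)\leq m$, it has at most $2\sum_{k=1}^m\binom Nk$ members. This is at most $4\binom Nm$, because $\binom N{k-1}\leq\frac12\binom Nk$ for $k\leq N/3$. Part (i) gives the first claim.

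For the second claim, choose a partition uniformly at random subject to $|U_1|=\dots=|U_q|=m$. A fixed nonempty set $S$ can be a union of some of the $U_l$ only if $|S|=jm$ with $1\leq j\leq q$. In that case, repeatedly reveal the block of the least element of $S$ not yet covered. Given that this block is one of the $U_l$, its other $m-1$ members are uniformly distributed among the remaining agents. So the probability that $S$ is such a union is at most
\[
\prod_{i=0}^{j-1}\frac{\binom{(j-i)m-1}{m-1}}{\binom{N-im-1}{m-1}}\leq\binom{N-1}{m-1}^{-1}.
\]
Indeed, the last numerator is $1$, and each other numerator is at most the next denominator, because $N\geq(j+1)m$.

If a relaxation has fewer than $\binom{N-1}{m-1}$ inequalities, the union bound gives a partition for which no $S_\xi$ is a union of some of the $U_l$. Lemmas \ref{le:rep} and \ref{le:con} finish the proof. \done

\noindent{\it Proof of Corollary \ref{co:1}.} Let $n=\lfloor N/(r+1)\rfloor$, and let $\F$ consist of the groups with $|S|\leq r$ or $|S|\geq N-r$. If $\F$ is not $q$-covering, there are disjoint groups $S_1,\dots,S_q\notin\F$ inside a group $T\notin\F$. Then $S_1,\dots,S_q,\V\setminus T$ each have more than $r$ agents, so $q+1\leq n$. Hence $\F$ is $\max\{2,n\}$-covering, and Theorem \ref{th:3} (i) gives the upper bound.

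If $n\leq2$, the bound is attained by a constant positive symmetric matrix. If $n\geq3$, split $\V$ into $n$ blocks of more than $r$ agents each. No member of $\F$ is a union of blocks, so Lemmas \ref{le:rep} and \ref{le:con} give rank at least $n-1$. Finally, $n\leq2$ is equivalent to $r\geq\lfloor N/3\rfloor$. \done

\section{Discussions}\label{se:dis}

The hypothesis $K>1$ is essential in the lower bounds. The difference $\out_C(S)-\inn_C(S)$ is additive over the members of $S$. So for $K=1$, the $N-1$ inequalities of $\{2\},\dots,\{N\}$ balance every group that misses agent $1$, and Theorem \ref{th:1} applies. The number of inequalities needed thus jumps from at most linear to exponential as soon as $K$ exceeds $1$.

The two conditions of \cite{Xia} are separated in the same way. Given $\Gp$ and a spanning tree, Remark \ref{re:1} uses only $N-1$ linear consequences of arc-balance: the total persistent weight in a window is at most $N^2K$ times the weight of each tree arc. By Theorem \ref{th:2}, cut-balance with $K>1$ has no comparably short relaxation. This statement concerns inequalities in the weights themselves, and not the cost of testing them. By Hoffman's circulation theorem \cite{Ho}, cut-balance of one matrix can be tested by a flow computation.

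The proof of Theorem \ref{th:2} (ii) shows that, for $K>1$, the unconstrained groups must not include two disjoint groups and their union. The next example shows that this restriction alone is not sufficient. Our bounds meet because a largest such family happens to have a $2$-covering complement.

\begin{example}\rm
Let $N=5$ and $K>1$. Require balance of all groups except $\{1\}$, $\{2\}$, $\{1,2,3\}$ and $\{1,2,5\}$. None of these four is a disjoint union of two others. Alternate between phases with off-diagonal part $\lambda X_1$, as in Lemma \ref{le:con}, for the two partitions
\[
(U_1,U_2,M)=(\{1\},\{2,5\},\{3,4\})\quad\text{and}\quad(\{2\},\{1,3\},\{4,5\}).
\]
In each phase $U_2$ is isolated, so Lemma \ref{le:rep} shows that all required inequalities hold for large $R$. The persistent graph contains the path $1,3,4,5,2$ in both directions.

In the limit of long phases, the first phase maps $(1,0,1,0,0)$ to $(1,0,1,1,0)$, and the second maps it back. Make the $n$-th phase so long that its error is below $2^{-n-2}$. Stochastic matrices do not amplify earlier errors. Hence the solution from $(1,0,1,0,0)$ has $x_1(t)\geq3/4$ and $x_2(t)\leq1/4$ for all $t$. \hfill$\square$
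\end{example}

Theorem \ref{th:1} (ii) counts successive epochs. The rate in Theorem 2 (ii) of \cite{Xia}, in the version of May 2017, is stated instead through a single accumulated flow. For $L=1$ and $t_0=0$, that flow is the minimum of
\begin{equation}\label{eq:clock}
\sum_{k=0}^{t-1}\ \sum_{i\notin S(k+1),\,j\in S(k)}a_{ij}(k)
\end{equation}
over all sequences of groups $S(k)$ of a common size. This quantity cannot replace the number of epochs, even for symmetric weights.

\begin{example}\rm
Let $N=6$, $K=L=1$ and $\eta=1/4$. For $T$ steps, average uniformly within the blocks $\{1,2,3\}$ and $\{4,5,6\}$. For the next $T$ steps, do so within $\{1\}$, $\{2,3,4,5\}$ and $\{6\}$. Then repeat. The persistent graph is strongly connected.

The $k$-th term of (\ref{eq:clock}) is at least $1/4$ unless $S(k)$ is a union of current blocks. Such a group has size $3$ in the first phase and never has size $3$ in the second. So (\ref{eq:clock}) is at least $T/4$ at $t=2T$, for every sequence. Yet the solution from $(0,0,0,1,1,1)$ has $\Psi(2T)=\Psi(0)$.

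Since $T$ is arbitrary, that rate does not hold as stated. The example does not affect the consensus criteria of \cite{Xia}, or the contraction over successive epochs from which the rate is derived there. \hfill$\square$
\end{example}

\section{Conclusions}\label{se:con}

For self-weights bounded away from zero, $K>1$ and $N\geq18$, the smallest linear relaxation of windowed cut-balance that preserves the spanning tree criterion has exactly $\kappa(N)$ inequalities. This number does not depend on $K$, $L$ or $\eta$, and it is attained by cut inequalities alone. We have not determined the exact minimum for $N<18$ with $N\not\equiv1\pmod3$, nor closed the gap in Theorem \ref{th:3} (ii) for $q\geq3$. We also make no claim that the $2$-covering property is necessary for a given family, or that the constant in Theorem \ref{th:1} (ii) is optimal.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{le:win}}

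Let $A_1,\dots,A_L$ be the matrices of the window, so that $B=A_L\cdots A_1$.

(i) The product of the diagonal entries gives $b_{ii}\geq\eta^L$. For $i\neq j$, keep the $L$ terms in the expansion of $b_{ij}$ that have exactly one off-diagonal factor. They sum to at least $\eta^{L-1}c_{ij}$.

(ii) For $n\leq L$ we have $A_n\cdots A_1-I=\sum_{s=1}^nA_n\cdots A_{s+1}(A_s-I)$. Stochastic matrices do not increase the maximum norm, and $\|(A_s-I)v\|\leq\sum_{i,j}(A_s)_{ij}|v_i-v_j|$. Summing over $s$ gives the claim.

(iii) A persistent arc $(j,i)$ has $\sum_kc_{ij}(k)=\infty$, while $\sum_kc_{ij}(k)|v_i(k)-v_j(k)|<\infty$. So the limits at its two ends agree. \done

\subsection*{B. Proof of Lemma \ref{le:jet}}

Write $\Pi(t,s)=A(t-1)\cdots A(s)$. By a diagonal argument, there are times $s_n\to\infty$ such that $\Pi(s_n,s)$ converges to a stochastic matrix $P(s)$ for every $s$. Passing to a subsequence, we may assume that $P(s_n)\to P$. For $s_n>s$ we have $P(s)=P(s_n)\Pi(s_n,s)$. Letting $n\to\infty$ gives $P(s)=PP(s)$, and hence $P=P^2$.

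The norm of a solution is nonincreasing, so $\ker P(s)=Z(s)$. Therefore $\operatorname{rank}P\geq\max_s\operatorname{rank}P(s)\geq q$. The rank of an idempotent matrix is the multiplicity of its eigenvalue $1$. For a stochastic matrix, this is the number of closed communicating classes. So there are disjoint nonempty sets $S_1,\dots,S_q$ with $\|P\one_{S_l}\|=1$.

Choose $t_0=s_n$ so large that $\|P(t_0)\one_{S_l}\|\geq7/8$ for all $l$, and let $x^l(t_0)=\one_{S_l}$. These solutions are nonnegative and sum to at most $\one$. Each norm $\|x^l(t)\|$ decreases to $\|P(t_0)\one_{S_l}\|$. \done

\begin{thebibliography}{99}

\bibitem{BlHeOlTs} V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. {\it Proc. 44th IEEE Conf. Decision and Control}, 2005.

\bibitem{BoMa} S. Bolouki and R. P. Malham\'e. Linear consensus algorithms based on balanced asymmetric chains. {\it IEEE Trans. Automat. Control} 60, 2015.

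\bibitem{BoMaSiMo} S. Bolouki, R. P. Malham\'e, M. Siami and N. Motee. \'Eminence grise coalitions: on the shaping of public opinion. arXiv:1409.7091.

\bibitem{Ch} B. Charron-Bost. Orientation and connectivity based criteria for asymptotic consensus. arXiv:1303.2043.

\bibitem{FrKu} P. Frankl and A. Kupavskii. Partition-free families of sets. {\it Proc. London Math. Soc.} 119, 2019. arXiv:1706.00215.

\bibitem{HeTs} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. {\it IEEE Trans. Automat. Control} 58, 2013.

\bibitem{Ho} A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. {\it Proc. Sympos. Appl. Math.} 10, 1960.

\bibitem{Kl} D. J. Kleitman. On families of subsets of a finite set containing no two disjoint sets and their union. {\it J. Combin. Theory} 5, 1968.

\bibitem{Lo} L. Lov\'asz. Submodular functions and convexity. In {\it Mathematical Programming: The State of the Art}, Springer, 1983.

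\bibitem{MaGi} S. Martin and A. Girard. Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. {\it SIAM J. Control Optim.} 51, 2013.

\bibitem{MaHe} S. Martin and J. M. Hendrickx. Continuous-time consensus under non-instantaneous reciprocity. {\it IEEE Trans. Automat. Control} 61, 2016.

\bibitem{Mo} L. Moreau. Stability of multiagent systems with time-dependent communication links. {\it IEEE Trans. Automat. Control} 50, 2005.

\bibitem{PrCaCa} A. V. Proskurnikov, G. C. Calafiore and M. Cao. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. {\it Annual Reviews in Control} 49, 2020.

\bibitem{ShJo} G. Shi and K. H. Johansson. The role of persistent graphs in the agreement seeking of social networks. {\it IEEE J. Sel. Areas Commun.} 31, 2013.

\bibitem{Su} S. Sugiura. Learning to agree under pseudo-reciprocity. arXiv:2608.22234.

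\bibitem{ToNe} B. Touri and A. Nedi\'c. Product of random stochastic matrices. {\it IEEE Trans. Automat. Control} 59, 2014.

\bibitem{Xia} W. Xia, G. Shi, Z. Meng, M. Cao and K. H. Johansson. Persistent flows and non-reciprocal interactions in deterministic networks. arXiv:1705.07532, May 2017.

\end{thebibliography}

\end{document}
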